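# Minimax Uniform Estimation of the Density Weighted Variance with a Heavy-Tailed Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening by the Density Weighted Variance (DWV) rests on estimating $p$ marginal criteria uniformly well. We find the minimax rate of this estimation problem, up to constants, when $\log p$ is at most a small multiple of $n$. We assume a bound on one moment of the response, of order $q\in[2,4]$, bounded covariate densities on $\mathbb R^d$, and smoothness $s$ of the density weighted regression functions. The rate is $\sqrt{(\log p)/n}$ whenever $s\ge 2(q-1)d/(9q-12)$, and for fixed $p$ this condition is also necessary. The classical threshold $d/4$ for root-$n$ estimation of a quadratic functional therefore moves to $d/3$ when only the variance of the response is bounded. We obtain the exact rate below the threshold as well. If $q>2$, $s$ is at or above the threshold, $p\to\infty$ and $\log p=o(n)$, a modified estimator satisfies a simultaneous bound whose leading constant is arbitrarily close to that of the efficient Gaussian limit. The estimators are tuned to known parameters of the class.

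**Keywords:** Model-free variable screening; Density weighted variance; Quadratic functional; Heavy tails; Minimax rate

## 1. Introduction

Since Fan and Lv [2], a common way to reduce an ultrahigh-dimensional regression has been to estimate a marginal criterion for each covariate and rank the estimates. Li et al. [3] used distance correlation, and Shao and Zhang [4] introduced a counterpart for the conditional mean. Building on the test of Zheng [5], Zhou and Chen [1] proposed the DWV criterion $V_k$. Their main theorem (Theorem 2) states that, for a sub-Gaussian response, twice differentiable densities and $0<\gamma<1/2-\kappa$,

$$P\Big(\max_{k\le p}|\hat V_k-V_k|\ge cn^{-\kappa}\Big)=O\big(p\,[\exp(-n^{1-2\gamma-2\kappa})+n\exp(-c'n^{\gamma})]\big).\tag{1}$$

The best choice of $\gamma$ allows $\log p=o(n^{(1-2\kappa)/3})$.

Later work reached the range $\log p=o(n^{1-2\kappa})$ without moment conditions, exactly for projection correlation [6] and up to logarithms for copula divergence [7]. Ma et al. [8] made distance correlation robust by truncation. Those criteria measure general dependence, whereas DWV measures dependence in mean and is a nonparametric quadratic functional.

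For quadratic functionals, the benchmark is the rate $n^{-1/2}+n^{-4s/(4s+d)}$, with its elbow at $s=d/4$. It is due to Bickel and Ritov [9] and Laurent [10] for densities; see [11,12] for regression. The regression results control the noise conditionally on the covariate. Aronow and Lopatto [13] recently studied a different obstruction, a rough design density, in variance estimation. Robust U-statistics [14,15] give deviation bounds for a given kernel. We know of no earlier minimax rate for such a functional under an unconditional moment bound.

This paper determines the best possible form of (1), up to constants, under such a bound. For scalar covariates, finite variance and smoothness $1/3$ suffice to replace the right side of (1) by $O(p\exp(-c'n^{1-2\kappa}))$. More generally, we give matching upper and lower bounds for every $s>0$ and $2\le q\le4$, jointly in $n$, $p$ and the confidence level. They show that the benchmark rate and its elbow both change when $q<4$.

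Section 2 contains the estimator and the main theorems, and Section 3 treats multiple responses. Proofs are collected in the Appendix.

## 2. DWV Criterion for Mean Regression

We first set out the problem and the assumptions, then construct the estimator, and then state its properties.

### 2.1 Preliminaries and motivation

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$, where $X_k\in\mathbb R^d$ has density $f_k$. The setting of [1] is $d=1$, and $d>1$ covers groups of covariates. Dependence among the $X_k$ is unrestricted. With $\mu=EY$, put

$$g_k(x)=\{E(Y\mid X_k=x)-\mu\}f_k(x),\qquad V_k=E\big[\{E(Y\mid X_k)-\mu\}^2f_k(X_k)\big]=\int g_k^2 .$$

The active set is $\mathcal A=\{k:V_k>0\}$.

Fix $s>0$ and an integer $\ell\ge s-1$. Let $\Pi_j$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. We make three assumptions.

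**(A.1)** $E|Y|^q\le1$, where $2\le q\le4$.

This replaces $E\exp(cY^2)<\infty$ in [1], and the bound $1$ only fixes the scale. Conditional variances may be unbounded. Our upper bounds cover $q>4$ by taking $q=4$.

**(A.2)** $\|f_k\|_\infty\le B$ for all $k$, where $B\ge1$.

The densities need not be smooth or bounded below.

**(A.3)** $\|g_k-\Pi_jg_k\|_\infty+\|g_k-\Pi_jg_k\|_2\le R2^{-js}$ for all $k$ and $j\ge0$, where $R>0$.

This holds for some $R$ if $X_k\in[0,1]^d$ and $g_k$ lies in an $s$-Hölder ball on that cube. Unbounded support is allowed: a Lipschitz $g_k$ on $\mathbb R$ satisfies (A.3) with $s=1/2$, because $\|u\|_2^2\le\|u\|_\infty\|u\|_1$.

No smoothness of $g_k$ is listed in [1], but some is needed for any uniform guarantee. Indeed, suppose that $Y=\pm1$ has a conditional mean with independent random signs on tiny cubes. Then $V_k$ is of order one, yet $Y$ looks independent of $X_k$ until two observations share a cube.

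Let $\mathcal P$ be the class of laws satisfying (A.1)–(A.3). Constants $c$, $C$ and those implicit in $\lesssim$ depend only on $d,\ell,s,q,B,R$. For $0<\delta\le1/100$, write

$$L=\log(p/\delta),\qquad t=L/n,\qquad \beta=\frac{3q}{q-1},\qquad s_q=\frac{2d}{12-\beta}=\frac{2(q-1)d}{9q-12},$$

$$\rho=\min\Big\{\Big(\frac L{n^3}\Big)^{\frac{2s}{2d+\beta s}},\ \Big(\frac L{n^2}\Big)^{\frac{2s}{d+\beta s}}\Big\},\qquad r=\max\{\sqrt t,\rho\}.\tag{2}$$

If $s\ge s_q$ and $t\le1$, then $\rho\le(L/n^3)^{1/6}\le\sqrt t$.

The first term of $\rho$ has the following origin. If $Y$ is symmetric on $\{0,\pm M\}$, then $g_k$ is proportional to the difference of the densities of $X_k$ given $Y=M$ and given $Y=-M$. These can have high spikes although $f_k$ is bounded. Spikes are also the reason that comparing two distributions on $D$ points takes $D^{2/3}$ observations rather than $D^{1/2}$ [16–20].

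Our lower bound adapts the heavy-and-light construction of that literature, and our weights are related to the flattening of [19]. We also borrow the reduction of a quadratic statistic to a linear one by sample splitting [21], and the median of means [22].

### 2.2 A multiscale DWV estimator

We describe the estimator for $8n$ observations. Replacing $n$ by $\lfloor n/8\rfloor$ changes $r$ only by a constant factor. In the construction we also replace $s$ by $\min(s,d/3)$, which preserves (A.3) and $r$. Thus $\alpha=s/d\le1/3$. We drop the index $k$ and write $[z]_M=\max\{-M,\min(z,M)\}$.

Put $Q_0=\Pi_1$, $Q_j=\Pi_{j+1}-\Pi_j$ for $j\ge1$, and $h_j=2^{-jd}$. The range of $Q_j$ has an orthonormal basis $\{h_j^{-1/2}\psi_{I,l}\}$ [23]. Here $I$ runs over dyadic cubes of volume $h_j$, the index $l$ takes at most $C$ values, $\psi_{I,l}$ is supported in $I$, and $|\psi_{I,l}|\le C$.

Choose levels $0\le j_0\le J$, and define

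$$\theta_j=h_j^\alpha,\qquad \lambda_j=\frac1{nh_j},\qquad \omega_j=\frac{h_j}{h_J},\qquad \varepsilon=\theta_J^2,\qquad a=\frac{\varepsilon}{\sqrt t},\qquad \gamma=\frac{6\alpha}{5(q-1)},$$

$$M_J=\theta_J^{-1/(q-1)},\qquad M_j=\min\{M_J\omega_j^\gamma,\,t^{-1/2}\}\quad(j<J),\qquad T_j=\omega_j^{3/4},$$

$$b_j=C_0\theta_j+a\,\omega_j^{-1/32},\qquad \tau_j=\max\{b_j,\lambda_jM_j\},$$

where $C_0$ is a large constant. Call level $j$ *coarse* if $\tau_j=b_j$, and *fine* otherwise.

Split the data into four blocks of size $2n$. The median of means of a block is the median of the averages over $\lceil16L\rceil$ disjoint sub-blocks of size $\lfloor 2n/\lceil16L\rceil\rfloor$.

**Step 1.** Let $\hat\mu$ be the median of means of $Y$ on block 0. Put $U=Y-\hat\mu$. At level $j$, put $Z=[U]_{M_j}$ if the level is coarse, and $Z=U$ if it is fine.

**Step 2.** From blocks 1 and 2, keep initial segments $\mathcal B_1,\mathcal B_2$ whose lengths are independent Poisson($n$) variables. Output $0$ if a length exceeds $2n$. Writing $(X_i,Y_i)$ for the observations, compute

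$$w_I=\Big(1-\frac{\lambda_j}{T_j}\sum_{i\in\mathcal B_1}Z_i^2\,1\{X_i\in I\}\Big)_+,\qquad \hat\vartheta_{I,l}=\lambda_j\sum_{i\in\mathcal B_2}Z_i\psi_{I,l}(X_i),$$

$$\tilde g=\sum_{j=j_0}^J\ \sum_{I,l}w_I\,[\hat\vartheta_{I,l}]_{\tau_j}\,\psi_{I,l}.$$

**Step 3.** Let $\hat V$ be the median of means of $\tilde g(X)U$ on block 3.

The weights remove cubes on which the response is very noisy. Unless stated otherwise, $j_0=0$ and $J$ is the largest integer with $\theta_J^2\ge r$.

### 2.3 DWV-SIS for continuous covariates

The first two theorems identify $r$ as the minimax rate.

**Theorem 1.** *Under (A.1)–(A.3), if $\delta\le1/100$ and $L\le cn$, then*

$$P\Big(\max_{k\le p}|\hat V_k-V_k|>Cr\Big)\le\delta .$$

**Theorem 2.** *If $\delta\le1/100$ and $L\le cn$, then every estimator $(\tilde V_k)$, randomized or not, satisfies*

$$\sup_{P\in\mathcal P}P\Big(\max_{k\le p}|\tilde V_k-V_k|>cr\Big)>\delta .$$

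*This remains true if each $X_k$ is known to be uniform on $[0,1]^d$ and each $g_k$ lies in a fixed $s$-Hölder ball.*

For fixed $p$ and $\delta$, root-$n$ estimation over $\mathcal P$ is therefore possible if and only if $s\ge s_q$. At $q=4$ we recover the classical rate. At $q=2$ there are two elbows:

$$r\asymp\begin{cases}n^{-1/2},& s\ge d/3,\\ n^{-3s/(d+3s)},& d/6\le s\le d/3,\\ n^{-4s/(d+6s)},& s\le d/6.\end{cases}$$

In the form of (1), the theorems read as follows.

**Corollary 1.** *Assume (A.1)–(A.3). Let $0<\kappa<1/2$ and $c_*>0$, and suppose that*

$$\chi=\min\Big\{1-2\kappa,\ \max\Big(3-\frac{\kappa(2d+\beta s)}{2s},\ 2-\frac{\kappa(d+\beta s)}{2s}\Big)\Big\}>0 .$$

*There is $c'>0$ such that, for large $n$, the estimator tuned with $L=c'n^\chi$ satisfies*

$$P\Big(\max_{k\le p}|\hat V_k-V_k|>c_*n^{-\kappa}\Big)\le100\,p\exp(-c'n^\chi).$$

*If $\log p=o(n)$ and $(\log p)/n^\chi\to\infty$, no estimator makes this probability tend to zero uniformly over $\mathcal P$. When $s\ge s_q$, we have $\chi=1-2\kappa$.*

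The event in Theorem 1 also controls ranking. With probability at least $1-\delta$, every pair with $V_k-V_{k'}>2Cr$ is ordered correctly. On the same event, $\{k:\hat V_k>Cr\}=\mathcal A$ provided that $\min_{k\in\mathcal A}V_k>2Cr$.

When the first term of $r$ dominates, we can also control the constant. Let

$$\sigma_k^2=4\operatorname{Var}\big[(Y-\mu)\{g_k(X_k)-Eg_k(X_k)\}\big]$$

be the variance of the nonparametric influence function of $V_k$.

**Theorem 3.** *Let $q>2$, $L\to\infty$, $L=o(n)$ and $\rho=o(\sqrt t)$; the last condition is automatic if $s\ge s_q$. For each $\eta>0$ there is an estimator $(V_k^*)$ such that, for all large $n$ and every $P\in\mathcal P$, with probability at least $1-\delta$,*

$$|V_k^*-V_k|\le(\sigma_k+\eta)\sqrt{2L/n}\qquad\text{for all }k\le p.$$

The tuning uses $\delta$, the parameters of $\mathcal P$ and the moment bound. We do not treat adaptation to these quantities, or responses with infinite variance.

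## 3. DWV-SIS for Multiple Response Regression

For $Y\in\mathbb R^m$, the function $g_k$ is vector valued. The criterion of [1] is then the largest eigenvalue of $\Lambda_k=\int g_kg_k^T$. Theorem 1 allows $m$ to grow with $n$.

**Corollary 2.** *Suppose that (A.1)–(A.3) hold with $u^TY$ in place of $Y$, for every unit vector $u$. Let $\delta\le1/100$, and define $r$ by (2) with $L=\log(p/\delta)+m\log9\le cn$. There are symmetric estimators $\hat\Lambda_k$ such that, with probability at least $1-\delta$,*

$$\max_k|\lambda_{\max}(\hat\Lambda_k)-\lambda_{\max}(\Lambda_k)|\le\max_k\|\hat\Lambda_k-\Lambda_k\|_{\rm op}\le Cr.$$

The construction takes time exponential in $m$, and we make no optimality claim in $m$.

## Appendix

### A. Auxiliary results

For a random variable $W$, define the norm

$$N(W)=\inf_{W=W'+W''}\{\sqrt t\,\|W'\|_2+\|W''\|_1\}.$$

A sub-block average of copies of $W$ has mean absolute error at most $CN(W)$. Markov's inequality on each sub-block, followed by Hoeffding's inequality, gives

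$$P\big(|\text{median of means}-EW|>CN(W)\big)\le e^{-2L}.\tag{3}$$

We use Wu's inequality [24]. Let $F$ be an integrable functional of a Poisson process with intensity $\mathsf m$, and let $D_zF$ be its change when the point $z$ is added. If $|D_zF|\le b$ and $\int(D_zF)^2\,d\mathsf m(z)\le\sigma^2$, then

$$P(|F-EF|>u)\le2\exp\Big\{-\frac u{2b}\log\Big(1+\frac{bu}{\sigma^2}\Big)\Big\}.\tag{4}$$

Put

$$\Gamma_j=\lambda_j(\lambda_j\wedge1)M_j^{4-q},\qquad \Delta_j=\varepsilon\,\omega_j^{-\min(\alpha/5,\,1/32)}+\theta_j\sqrt t.$$

The upper bounds use the condition

$$\max(\Gamma_J,\Gamma_J^{1/4})\le a^2,\qquad t\le\varepsilon^{3/2}.\tag{5}$$

**Lemma 1.** *Under (5), for $0\le j\le J$:*

(a) $\theta_j^2/T_j+\theta_jM_j^{1-q}+b_j\sqrt t+\sqrt{t\Gamma_j}\lesssim\Delta_j$;

(b) $\theta_jM_j\le T_j$ and $\lambda_jT_j\le b_j^2$;

(c) $\lambda_jT_j/\tau_j^2\le M_j^{-1/16}$;

(d) $A_j:=\lambda_j^{1/q}(\lambda_j\wedge1)^{1/2}M_jt^{1-1/q}\le\Delta_j$.

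*Proof.* Write $\omega=\omega_j$. We have $\theta_j=\theta_J\omega^\alpha$, $\lambda_j=\lambda_J/\omega$ and $\gamma\le2/5$. Since $1\le M_J\le\varepsilon^{-1/2}\le t^{-1/3}$, we have $M_J\le M_j\le M_J\omega^\gamma$. Considering $\lambda_J\ge1$ and $\lambda_J\le1$ separately, (5) gives

$$a^2\ge\max(\lambda_J,\lambda_J^{1/2}).\tag{6}$$

Part (a) follows from the definition of $b_j$ and the bounds

$$\theta_j^2/T_j\le\varepsilon\omega^{-1/12},\qquad \theta_jM_j^{1-q}\le\varepsilon\omega^{-\alpha/5}+\theta_j\sqrt t,\qquad \Gamma_j\le a^2\omega^{-1/5}.$$

For (b), use $\theta_JM_J\le1$, $\alpha+\gamma\le11/15<3/4$, and $\lambda_jT_j\le a^2\omega^{-1/4}$.

The ratio in (c) is at most $(\lambda_J/a^2)\omega^{-3/16}$, and also at most $\omega^{7/4}/(\lambda_JM_J^2)$. Take the geometric mean of these bounds with weights $15/16$ and $1/16$. By (6), the result is

$$\lambda_J^{7/8}a^{-15/8}\omega^{-17/256}M_J^{-1/8}\le(\omega M_J)^{-1/16}\le M_j^{-1/16}.$$

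For (d), note that $1/q-\gamma\ge1/10$ on $[2,4]$, so $A_j\le A_J\omega^{-1/10}$. It remains to show $A_J^2/t\le a^2$. Direct calculation gives

$$\frac{A_J^2}t=\begin{cases}\Gamma_J^{2/q}\,(M_J^4t)^{1-2/q},&\lambda_J\ge1,\\ \Gamma_J^{1/2+1/q}\,(M_J^{(q+4)/2}t)^{1-2/q},&\lambda_J\le1.\end{cases}$$

In the first case, $M_J^4t\le a^{-2}\le1$ by (6). In the second, $M_J^{(q+4)/2}t\le\varepsilon^{-3/2}t\le1$. Both powers of $\Gamma_J$ are at most $a^2$ by (5). ∎

### B. The basic deviation bound

**Proposition 1.** *Assume (A.1)–(A.3), (5), $L\le cn$ and $0\le j_0\le J$. With probability at least $1-6e^{-2L}$,*

$$\Big|\hat V-\sum_{j\ge j_0}\|Q_jg\|_2^2\Big|\lesssim\varepsilon+\theta_{j_0}\sqrt t .$$

*Proof.* Each Poisson length exceeds $2n$ with probability at most $e^{-2L}$. At that cost, we may treat $\mathcal B_1,\mathcal B_2$ as independent Poisson processes. Disjoint cubes then contain independent data.

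By (3), $|\hat\mu-\mu|\lesssim\sqrt t$ with probability at least $1-e^{-2L}$. Condition on such a value of $\hat\mu$, so that $E|U|^q\lesssim1$. Put $g^*=g+(\mu-\hat\mu)f$.

Fix $j$ and $l$, and omit them from the notation. Define

$$\vartheta_I=h^{-1}E[U\psi_I(X)],\qquad \tilde\vartheta_I=[\hat\vartheta_I]_\tau,$$

$$v_I=h^{-1}E[Z^2;X\in I],\qquad \nu_I=h^{-1}E[|U|^q;X\in I].$$

Then $h\sum_I(v_I+\nu_I)\lesssim1$. By (A.2) and Hölder's inequality, $v_I\lesssim\nu_I^{2/q}$.

We have $|\vartheta_I|\lesssim\theta$. For $j\ge1$ this follows from (A.2), (A.3) and $\sqrt t\le\theta_J$. For $j=0$ it follows from $E|U|\lesssim1$. Choose $C_0$ so that $|\vartheta_I|\le C_0\theta/2\le\tau/2$.

The contribution of $(j,l)$ to $\langle\tilde g,g^*\rangle$ and its target are

$$F=h\sum_Iw_I\tilde\vartheta_I\vartheta_I,\qquad S=h\sum_I\vartheta_I^2 .$$

**(i) The weights.** Clearly $E(1-w_I)\le v_I/T$. Call $I$ *noisy* if $v_I>2T$, and *quiet* otherwise. We claim that, for noisy $I$,

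$$P(w_I>0)\le16\zeta_I,\qquad \zeta_I=\lambda^{q/2-1}\nu_Iv_I^{-q/2}.\tag{7}$$

We may assume $\zeta_I<1/4$. In the sum $\lambda\sum_{\mathcal B_1}Z_i^21\{X_i\in I\}$, retain only the terms with $Z_i^2\le v_I/\lambda$. The retained sum has mean at least $v_I(1-\zeta_I)\ge3v_I/4$ and variance at most $v_I^2\zeta_I$. If $w_I>0$, it is below $v_I/2$. Chebyshev's inequality proves (7).

**(ii) The bias of $F$.** Let $\xi=\hat\vartheta_I-E\hat\vartheta_I$. Truncating $U$ shifts the mean of $\hat\vartheta_I$ by at most $C\nu_IM^{1-q}$. Clipping is 1-Lipschitz and $|\vartheta_I|\le\tau/2$, so

$$|E\tilde\vartheta_I-\vartheta_I|\le C\nu_IM^{1-q}+E(|\xi|-\tau/2)_+ .$$

Let $M'=\tau/\lambda\ge M$. Write $\xi=\xi'+\xi''$, where $\xi'$ is the centered sum of the terms with $|Z_i|\le M'$. Then $E|\xi''|\lesssim\nu_IM^{1-q}$ and $E\xi'^2\lesssim\lambda v_I$.

The cumulant of $\xi'$ of order $i\ge2$ is $\lambda^{i-1}h^{-1}E[(Z\psi_I)^i;|Z|\le M']$. Expanding the 66th moment in cumulants, and bounding the intermediate ones by Hölder's inequality, gives

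$$E\xi'^{66}\lesssim(\lambda v_I)^{33}+\lambda^{65}\nu_IM'^{\,66-q}.$$

Put $y_I=\lambda v_I/\tau^2$. Using $(|z|-\tau/2)_+\lesssim\min(z^2/\tau,z^{66}/\tau^{65})$, we obtain

$$|E\tilde\vartheta_I-\vartheta_I|\lesssim\nu_IM^{1-q}+\tau\min(y_I,y_I^{33}).$$

For quiet $I$, Lemma 1(c) gives

$$\tau y_I^{33}\lesssim\tau y_IM^{-2}\le v_IM^{-3}\le v_IM^{1-q}.$$

For noisy $I$, the minimum is at most $y_I^{q/2}$, and (7) gives

$$Ew_I\cdot\tau y_I^{q/2}\lesssim\nu_I(\tau/\lambda)^{1-q}\le\nu_IM^{1-q}.$$

The variables $w_I$ and $\tilde\vartheta_I$ are independent. Summing over $I$ and using Lemma 1(a),

$$|EF-S|\lesssim\theta^2/T+\theta M^{1-q}\lesssim\Delta_j.\tag{8}$$

**(iii) The fluctuation of $F$.** Add one observation whose value of $Z$ is $z$. At a coarse level, $|z|\le M$ and $\tau=b$. At a fine level, $\tau=\lambda M$.

If the observation is added to $\mathcal B_2$, then in both cases

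$$|DF|\lesssim h\theta\min(\tau,\lambda|z|)\le\theta\min(M,|z|)/n.$$

If it is added to $\mathcal B_1$, then $|DF|\lesssim h\theta\tau\min(1,\lambda z^2/T)$. By Lemma 1(b), this is at most $b|z|/n$ at a coarse level. At a fine level it is at most

$$\frac{\theta M}n\min\big(1,\sqrt{\lambda/T}\,|z|\big)\le\frac1n\min\big(\theta M,\sqrt{\lambda T}\,|z|\big).$$

In every case, therefore, $|DF|\lesssim b\min(|z|,t^{-1/2})/n$. The integral of $(DF)^2$ against the intensity is at most $Cb^2/n$. By (4),

$$P(|F-EF|>Cb\sqrt t\,y)\le2\exp\{-\tfrac12Ly\log(1+y)\},\qquad y>0.$$

Write $\|W\|_{(L)}=(E|W|^L)^{1/L}$. Integrating the tail and using (8) gives

$$\|F-S\|_{(L)}\lesssim\Delta_j.\tag{9}$$

**(iv) The error in Step 3.** Let $W=U\sum_Iw_I\tilde\vartheta_I\psi_I(X)$, where $(X,Y)$ is a new observation. Compute $N(W)$ with $\mathcal B_1,\mathcal B_2$ held fixed. We claim that

$$\|N(W)\|_{(L)}\lesssim\Delta_j.\tag{10}$$

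At a coarse level, $N(W)\lesssim b\sqrt t$, which suffices.

Consider a fine level, so that $Z=U$ and $\tau=\lambda M$. Put $\Phi(z)=\min(tz^2/\Delta_j,|z|)$ and $G=E[\Phi(W)\mid\mathcal B_1,\mathcal B_2]$. Splitting $W$ at $|W|=\Delta_j/t$ gives $N(W)\le\sqrt{\Delta_jG}+G$. It is thus enough to prove $\|G\|_{(L)}\lesssim\Delta_j$.

We have $G=\sum_IG_I$, with independent terms satisfying

$$0\le G_I\le c_I:=E[\Phi(C\tau U);X\in I].$$

Any $\lceil L\rceil$ cubes have total probability at most $2BLh=2Bt/\lambda$. By Hölder's inequality, their values $c_I$ sum to at most

$$C\min\big\{t\tau^2(t/\lambda)^{1-2/q}/\Delta_j,\ \tau(t/\lambda)^{1-1/q}\big\}.$$

The first entry equals $A_j^2/\Delta_j$ if $\lambda\le1$, and the second equals $A_j$ if $\lambda\ge1$. By Lemma 1(d), the $\lceil L\rceil$ largest $c_I$ therefore sum to at most $C\Delta_j$. Each of the others is at most $\bar c=C\Delta_j/L$.

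The sum $G'$ of $G_I$ over those other cubes satisfies $E\exp(G'/\bar c)\le\exp(2EG'/\bar c)$. Hence

$$\|G\|_{(L)}\lesssim\Delta_j+EG,\qquad EG\lesssim\frac t{\Delta_j}\,h\sum_Iv_I\,P(w_I>0)\,E\tilde\vartheta_I^2.\tag{11}$$

Suppose first that $\lambda\le1$. We use $E\tilde\vartheta_I^2\lesssim\theta^2+\min(\tau^2,\lambda v_I)$. By Lemma 1(b), the term $\theta^2$ and the quiet cubes contribute at most $Cb^2$ to $h\sum_I$ in (11). For noisy cubes, (7) gives

$$v_IP(w_I>0)\min(\tau^2,\lambda v_I)\le P(w_I>0)\,\tau^{4-q}\lambda^{q/2-1}v_I^{q/2}\lesssim\lambda^2M^{4-q}\nu_I=\Gamma_j\nu_I .$$

Suppose next that $\lambda>1$. Let $\hat\vartheta_I'$ retain only the terms of $\hat\vartheta_I$ with $|U_i|\le M$. Then

$$\tilde\vartheta_I^2\le\hat\vartheta_I'^{\,2}+\tau^2\,\#\{i\in\mathcal B_2:X_i\in I,\ |U_i|>M\}.$$

Bound the squared mean of $\hat\vartheta_I'$ by the Cauchy–Schwarz inequality and (A.2). Since $U^2\wedge M^2\le M^{4-q}|U|^{q-2}$, this gives

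$$E\tilde\vartheta_I^2\lesssim\lambda h^{-1}E[U^2\wedge M^2;X\in I]\lesssim\lambda M^{4-q}\nu_I^{1-2/q}.$$

So $v_IE\tilde\vartheta_I^2\lesssim\Gamma_j\nu_I$ in this case too.

In both cases, $EG\lesssim t(b^2+\Gamma_j)/\Delta_j\lesssim\Delta_j$ by Lemma 1(a). This proves (10).

**(v) Summation.** We have $\sum_{j=j_0}^J\Delta_j\lesssim\varepsilon+\theta_{j_0}\sqrt t$. Put $Q=\sum_{j=j_0}^JQ_j$. Sum (9) and (10) over $(j,l)$ by Minkowski's inequality, and apply Markov's inequality to the $L$-th powers. Except with probability $2e^{-2L}$,

$$\big|\langle\tilde g,g^*\rangle-\|Qg^*\|_2^2\big|+N(\tilde g(X)U)\lesssim\varepsilon+\theta_{j_0}\sqrt t .$$

The mean of $\tilde g(X)U$ on block 3 is $\langle\tilde g,g^*\rangle$. By (3), $|\hat V-\|Qg^*\|_2^2|$ obeys the same bound, except with a further probability $e^{-2L}$.

Finally, $\|f\|_2^2\le B$ and $\|Qg\|_2\lesssim\theta_{j_0}$. The latter follows from (A.3) if $j_0\ge1$, and from $\|g\|_2^2\le B$ if $j_0=0$. Hence

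$$\big|\|Qg^*\|_2^2-\|Qg\|_2^2\big|\lesssim\theta_{j_0}\sqrt t+t.$$

Also $t\le\varepsilon$, and $\sum_{j>J}\|Q_jg\|_2^2\lesssim\varepsilon$ by (A.3). The exceptional probabilities total $6e^{-2L}$. ∎

### C. Proof of Theorem 1

Let $h_*=\rho^{1/(2\alpha)}$. For $h>0$ and $\lambda=1/(nh)$, the function

$$K(h)=t\lambda(\lambda\wedge1)h^{-\alpha\beta}=\min\{Ln^{-2}h^{-1-\alpha\beta},\,Ln^{-3}h^{-2-\alpha\beta}\}\tag{12}$$

is decreasing, and $K(h_*)=1$. Moreover, $\Gamma_J/a^2=K(h_J)$.

Our choice of $J$ gives $r\le\varepsilon\lesssim r$. Thus $h_J\ge h_*$ and $a\ge1$, and these imply (5). Apply Proposition 1 with $j_0=0$ to each covariate. The total failure probability is at most $6pe^{-2L}\le\delta$. ∎

### D. Proof of Theorem 2

Here $\alpha=s/d$ is unrestricted. We use the mixture method [26].

**Reduction to one covariate.** Consider two priors on laws of $(X,Y)$ that satisfy (A.1)–(A.3) and all have the same $Y$-marginal. Suppose that $V\le v$ under the first prior and $V\ge v+3u$ under the second. Assume that some estimator has maximal error at most $u$ with probability at least $1-\delta$, throughout $\mathcal P$.

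Draw $p$ laws independently from the first prior, and generate the covariates independently given $Y$. Let $\mathcal E_k$ be the event that $k$ is the only index with $\tilde V_k>v+3u/2$. These events are disjoint and have total probability at most $\delta$. So some $\mathcal E_k$ has probability at most $e^{-L}$. If the $k$-th law is drawn from the second prior instead, that event has probability at least $1-\delta$.

The other covariates can be simulated from the responses, so we obtain a test based on $(X_k,Y)$ alone. Apply it to the first $n$ points of a Poisson($2n$) sample, accepting if there are fewer than $n$. Let $\mathsf Q_0,\mathsf Q_1$ be the two mixture laws of that sample. As $n\ge L/c$ is large, the test $\varphi$ satisfies

$$\mathsf Q_0\varphi\le e^{-L}\le0.01,\qquad \mathsf Q_1(1-\varphi)\le0.02.\tag{13}$$

We contradict (13) using the Cauchy–Schwarz inequality in the form

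$$(\mathsf Q'\varphi)^2\le\{1+\chi^2(\mathsf Q'\|\mathsf Q)\}\,\mathsf Q\varphi.\tag{14}$$

For Poisson processes with intensities $\mathsf m'$ and $\mathsf m$, we have $1+\chi^2=\exp\int(d\mathsf m'/d\mathsf m-1)^2d\mathsf m$.

Below, $X$ is uniform on $[0,1]^d$. Fix a smooth $\phi\ne0$, compactly supported in $(0,1)^d$, with $\int\phi=0$ and $|\phi|\le1$.

**The term $\sqrt t$.** Let $Y=\pm1$, with $E(Y\mid X)$ equal to $c_0\phi(X)$ or to $c_0(1+\sqrt t)\phi(X)$. For small $c_0$, both laws satisfy the assumptions and have the same $Y$-marginal. Their values of $V$ differ by at least $c\sqrt t$. Also $1+\chi^2\le\exp(4c_0^2L)\le e^{L/8}$, so (14) contradicts (13).

**The term $\rho$: construction.** We may assume $\rho\ge\sqrt t$. Choose a dyadic volume $h=2^{-jd}$ with $h\le h_*<2^dh$. Put $\lambda=1/(nh)$ and

$$M=h^{-\alpha/(q-1)},\qquad \pi_0=c_0h^{\alpha\beta/3},\qquad \pi_1=\frac{\lambda\wedge1}{100},\qquad \varpi=\frac{\pi_0}{\pi_1},$$

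with $c_0$ small. Then $M^q\pi_0=c_0$ and $M\pi_0=c_0h^\alpha$. By (12) and $\beta\le6$,

$$t^{3/2}\lesssim h^{\alpha\beta}\le t\lambda(\lambda\wedge1).\tag{15}$$

For small $t$, this gives $\lambda\ge t$. Hence $h^{\alpha\beta}\le(\lambda\wedge1)^3$, and $\varpi\le100c_0\le1/4$.

Divide $[0,1]^d$ into cubes of volume $h$. Call $D=1/(2h)$ of them *cells*, and call the union of the rest the *reservoir*. Form a set $H$ by including each cell independently with probability $\varpi$. Its expected size is

$$\bar H=D\varpi=\frac{n\lambda\pi_0}{2\pi_1}\ge50n\pi_0\gtrsim c_0L/\sqrt t.$$

Call $H$ *good* if $|H|\le3\bar H/2$. For small $t$, Chernoff's inequality shows that $H$ is good with probability at least $1-e^{-L}$. In both priors, we condition on $H$ being good.

Let $Y\in\{0,\pm M\}$. Set $P(|Y|=M\mid X)$ equal to $\pi_1$ on cells in $H$, to $\pi_0$ on the other cells, and to

$$\pi_H=\pi_0-2h(\pi_1-\pi_0)(|H|-\bar H)$$

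on the reservoir. Since $2h\pi_1\bar H=\pi_0$, we have $\pi_H\in[\pi_0/2,2\pi_0]$. The total probability $P(|Y|=M)$ does not depend on $H$ and is at most $2\pi_0$. Thus (A.1) holds.

Under the first prior, the sign of a nonzero response is fair given $X$, so $V=0$. Under the second, it has conditional mean $\zeta_I\phi_I(X)$ on each cell $I\notin H$, and is fair elsewhere. Here $\phi_I$ is $\phi$ rescaled to $I$, and the $\zeta_I$ are independent fair signs. Since $\int\phi_I=0$, all these laws have the same $Y$-marginal.

Under the second prior,

$$g=c_0h^\alpha\sum_{I\notin H}\zeta_I\phi_I .$$

Its $s$-Hölder norm is at most $Cc_0$, so (A.3) holds. At least half of the cells lie outside $H$, so $V\ge c\rho$.

**Removing the reservoir.** Let $\tilde{\mathsf Q}_0,\tilde{\mathsf Q}_1$ be the mixtures obtained by replacing $\pi_H$ with $\pi_0$ and dropping the conditioning on $H$. For fixed good $H$ and fixed signs, the modified process has, relative to the original one,

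$$1+\chi^2=\exp\Big\{\frac{n(\pi_H-\pi_0)^2}{\pi_H(1-\pi_H)}\Big\}\le\exp\Big\{\frac{0.08\,(|H|-\bar H)^2}{\bar H}\Big\}.$$

Chernoff's inequality gives $P\{(|H|-\bar H)^2\ge y\bar H\}\le2e^{-y/3}$ for $y\le\bar H$. Therefore the right side, multiplied by the indicator that $H$ is good, has expectation at most $2$.

Apply (14) for each $H$ and each choice of signs, and average by the Cauchy–Schwarz inequality. For every test $\varphi'$,

$$\tilde{\mathsf Q}_i\varphi'\le e^{-L}+\sqrt{2\,\mathsf Q_i\varphi'},\qquad i=0,1.$$

Thus (13) implies

$$\tilde{\mathsf Q}_0\varphi\le2e^{-L/2},\qquad \tilde{\mathsf Q}_1\varphi\ge3/4.\tag{16}$$

**The divergence.** Both modified mixtures are products over the cells and the reservoir, and they agree on the reservoir. In one cell, take as reference the law of a cell outside $H$ with fair signs. Let $N_1$ and $N_0$ count the nonzero and zero responses. Under the reference law they are independent Poisson variables, with means $2\pi_0/\lambda$ and $2(1-\pi_0)/\lambda$.

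The two mixture densities are $1-\varpi+\varpi\varrho$ and $(1-\varpi)(1+\Xi)+\varpi\varrho$, where

$$\varrho=\varpi^{-N_1}\Big(\frac{1-\pi_1}{1-\pi_0}\Big)^{N_0},\qquad \Xi=E_\zeta\prod_{i:\,Y_i\ne0}\{1+\zeta\operatorname{sign}(Y_i)\phi_I(X_i)\}-1 .$$

We have $|\Xi|\le2^{N_1}1\{N_1\ge2\}$. The $\chi^2$ divergence in this cell is consequently at most

$$E\frac{\Xi^2}{\varpi\varrho}\le\varpi^{-1}E\big[(4\varpi)^{N_1};N_1\ge2\big]\,e^{4\pi_1/\lambda}\le16\varpi\Big(\frac{2\pi_0}\lambda\Big)^2 .$$

There are $D=n\lambda/2$ cells. By (15), for small $c_0$,

$$\log\{1+\chi^2(\tilde{\mathsf Q}_1\|\tilde{\mathsf Q}_0)\}\le\frac{32n\pi_0^3}{\lambda\pi_1}\le3200c_0^3L\le L/8 .$$

Now (14) and (16) give $9/16\le2e^{-3L/8}$. This is false, because $L\ge\log100$. ∎

### E. Proof of Theorem 3

As before, replace $s$ by $\min(s,d/3)$. Since $L\to\infty$, this preserves $\rho=o(\sqrt t)$. Fix $j_0\ge1$ with $\theta_{j_0}\le\eta$, and write $\Pi=\Pi_{j_0}$. We estimate the two terms of $V=\|g-\Pi g\|_2^2+\|\Pi g\|_2^2$ separately.

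**The first term.** Use Section 2.2, with $\lfloor n/8\rfloor$ in place of $n$, and let $J$ be the largest integer with $\theta_J^2\ge\eta\sqrt t$. Then $a\asymp\eta$ and $h_J/h_*\to\infty$. By (12), $\Gamma_J/a^2\to0$. Hence (5) and $J\ge j_0$ hold for large $n$. Proposition 1 gives an error of at most $C\eta\sqrt t$, except with probability $6e^{-2L}$.

**The second term.** Use all $n$ observations. Let $\mathsf k_x\in L^2$ be the kernel of $\Pi$ at $x$, so that $\langle\mathsf k_x,u\rangle=\Pi u(x)$ and $\|\mathsf k_x\|_2\le C_\eta$. Put

$$Z=[Y]_{t^{-1/q}},\qquad \hat g=\frac1n\sum_i(Z_i-\bar Z)\mathsf k_{X_i},\qquad W=(Z-EZ)(\mathsf k_X-E\mathsf k_X),$$

where bars denote sample means. Then

$$\hat g=\bar W-(\bar Z-EZ)(\bar{\mathsf k}-E\mathsf k_X),\qquad \|EW-\Pi g\|_2\le C_\eta t^{1-1/q}.$$

Bernstein's inequality in a Hilbert space [25] states the following. For independent copies of a variable bounded in norm by $b$, with second moment at most $\sigma^2$, the sample mean has error at most $C(\sigma\sqrt{y/n}+by/n)$ with probability at least $1-e^{-y}$, for $y\ge1$.

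It follows that the errors of $\bar W$, $\bar Z$ and $\bar{\mathsf k}$ are at most $C_\eta\sqrt t$, except with probability $3e^{-2L}$. On this event,

$$\|\hat g\|_2^2-\|\Pi g\|_2^2=2\langle\bar W-EW,\Pi g\rangle+O_\eta(t^{1-1/q}).$$

Here $2\langle W,\Pi g\rangle=2(Z-EZ)\{\Pi g(X)-E\Pi g(X)\}$. We have $\|g\|_\infty\lesssim1$, $\|g-\Pi g\|_\infty\le R\eta$ and $E(Y-Z)^2\le t^{1-2/q}\to0$. This variable is therefore bounded by $C_\eta t^{-1/q}$, and its standard deviation is at most $\sigma_k+C\eta+o(1)$.

By the scalar Bernstein inequality, except with probability $e^{-L}/2$, its sample mean has error at most

$$\{\sigma_k+C\eta+o(1)\}\sqrt{2(L+\log4)/n}+C_\eta t^{1-1/q}.$$

Since $q>2$, we have $t^{1-1/q}=o(\sqrt t)$. Let $V^*$ be the sum of the two estimates. Its failure probability is at most $e^{-L}/2+9e^{-2L}\le e^{-L}$. A union bound over $k$ and a rescaling of $\eta$ complete the proof. ∎

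### F. Proofs of the corollaries

For Corollary 1, take $L=c'n^\chi$ and $\delta=pe^{-L}$. If $\delta>1/100$, the stated bound is trivial. Otherwise, (2) gives $Cr\le c_*n^{-\kappa}$ for small $c'$, and Theorem 1 applies. Conversely, take $\delta=1/100$. If $(\log p)/n^\chi\to\infty$, then $rn^\kappa\to\infty$, and Theorem 2 applies.

For Corollary 2, let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^m$ points. For $u\in\mathcal N$, let $\hat V_{k,u}$ be the estimator of Section 2.2 for the response $u^TY$. By Theorem 1 and a union bound, $|\hat V_{k,u}-u^T\Lambda_ku|\le Cr$ for all $k$ and $u\in\mathcal N$, with probability at least $1-\delta$.

Choose a symmetric $\hat\Lambda_k$ minimizing $\max_{u\in\mathcal N}|u^T\hat\Lambda_ku-\hat V_{k,u}|$. Then

$$\|\hat\Lambda_k-\Lambda_k\|_{\rm op}\le2\max_{u\in\mathcal N}|u^T(\hat\Lambda_k-\Lambda_k)u|\le4Cr.$$

Weyl's inequality gives the bound on the eigenvalues. ∎
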